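\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\defeq}{\stackrel{\textup{def}}{=}}

\begin{document}
\title{\bf Matrix Inversion Is As Easy As Any High-Degree Matrix Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f$ be any bounded Lipschitz function. We prove that an algorithm which computes $f(A)v$ to high accuracy for sparse symmetric $A$ also solves general sparse linear systems, with polylogarithmic overhead, for condition numbers within a polylogarithmic factor of the approximate polynomial degree of $f.$ On weighted undirected graphs the same holds with the degree of rational approximation with real poles, and that many Laplacian solves suffice to compute $f(A)v.$ If the unrestricted rational degree of $f$ is high, computing $f(A)v$ is at least as hard as detecting short directed cycles. Families of functions whose degrees grow either subpolynomially or polynomially thus fall into three classes: computable in almost-linear time, equivalent to inversion, or cycle-hard. All reductions use precomputed constants that depend on $f.$ The proofs rely on Whitney's theorem and on a way to turn a single jump of a function into a low-pass filter.
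\end{abstract}

\maketitle

\section{Matrix Inversion vs.\ Other Matrix Functions}

Given a symmetric $n\times n$ matrix $A$ with $\|A\|\le1$ and a function $f$ on $[-1,1],$ the matrix $f(A)$ is obtained by applying $f$ to the eigenvalues of $A.$ Heat diffusion, long random walks, spectral projection and wave propagation all ask for a product $f(A)v.$ If $A$ has $m$ nonzero entries and $f$ is close to a polynomial of degree $d,$ this product takes $O(md)$ time. Sometimes one can do much better. Orecchia, Sachdeva and Vishnoi \cite{OSV} reduced the exponential to a few linear systems, and so computed heat kernels of graphs in near-linear time with the solver of Spielman and Teng \cite{ST}. Sachdeva and Vishnoi \cite{SV13} then showed that the solver is necessary, by reducing inversion to a few exponentials. Their proof rests on the identity $x^{-1}=\int_0^\infty e^{-xt}dt.$ This leaves open which other functions require a solver, and for which functions a solver is enough. We answer both questions, at high accuracy, in terms of three classical notions of degree.

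Throughout, $f:[-1,1]\to[-1,1]$ is $N$-Lipschitz with $N\ge1,$ $\eps\in(0,1/2],$ and
\[k\defeq\lceil\log_2(N/\eps)\rceil+20.\]
Thus $\poly(k)$ is polylogarithmic in $N/\eps,$ and $2^{O(k)}$ is polynomial. Among real functions that are within $\eps$ of $f$ on $[-1,1],$ let
\begin{itemize}
\item $d$ be the least degree of a polynomial,
\item $g$ be the least degree of a rational function with no non-real poles, and
\item $r$ be the least degree of any rational function.
\end{itemize}
Then $r\le g\le d\le 2^k,$ the last inequality by Jackson's theorem.

To \emph{apply $G$ to accuracy $\eta$} is to return, given $v,$ a vector $u$ with $\|u-Gv\|\le\eta\|v\|.$ An \emph{$f$-oracle} applies $f(A)$ for any symmetric $A$ with $\|A\|\le1$ that we hand to it. We call $A$ a \emph{graph} if $A=D^{-1/2}WD^{-1/2},$ where $W$ is a symmetric nonnegative weight matrix, loops allowed, and $D$ holds its row sums. A \emph{$\kappa$-system} is a system $Bx=b$ in which every row and column of the square matrix $B$ has $\ell_1$ norm at most $1,$ and $\|B^{-1}\|\le\kappa.$ To solve it to accuracy $\delta$ is to find $x$ with $\|Bx-b\|\le\delta\|b\|.$ We write $m\ge n$ for a bound on the number of nonzero entries of the input.\footnote{We count arithmetic operations, and randomized routines are assumed to succeed with high probability. Numbers that depend only on $f,$ $\eps$ and the size parameters of the input are treated as precomputed. Hardness assumptions are to be read in this nonuniform model.} The following is our main result.

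\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $f$ and $\eps,$ a $\kappa$-system can be solved to accuracy $\delta\in(0,1)$ with $Ck^{10}\log(2/\delta)$ calls to an $f$-oracle of accuracy $2^{-Ck}$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\kappa\le d/(Ck^3),$ and $B$ has at most $s$ nonzeros in each row and column. Each call is on a matrix with $O(s^2n)$ nonzeros, and needs $O(s^2n)$ other operations.
\item[(b)] $\kappa\le g/(Ck^5).$ Each call is on a graph with $O(m)$ edges, and needs $O(m)$ other operations.
\end{enumerate}
\end{theorem}

\noindent
Conjugate gradient on the normal equations takes $O(m\kappa\log(2/\delta))$ time. Suppose that, for even one $f$ with $N/\eps\le\poly(n),$ some method with polylogarithmic dependence on the accuracy took time $\tilde O(md^{1-c}).$ By (a), it would solve all systems with $s=O(1)$ and $\kappa=d/(Ck^3)$ in time $\tilde O(m\kappa^{1-c}).$ In this sense inversion is the easiest problem of its degree. Part (b) gives the same barrier at $mg$ on graphs, and the next theorem attains it.

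\begin{theorem}\label{thm:upper}
The matrix $f(A)$ can be applied to accuracy $3\eps$ with $O(m(r+1))$ operations and the solution of $r$ linear systems. Each system has $O(m)$ nonzeros and condition number $2^{O(k)},$ and is solved to accuracy $2^{-O(k)}.$ If $A$ is a graph, $f(A)$ can be applied to accuracy $3\eps$ in randomized time $m(g+1)\,\poly(k,\log n).$
\end{theorem}

\noindent
When $r$ is large, we meet a second barrier.

\begin{theorem}\label{thm:cycle}
Fix $L\ge2,$ and let $M_1,\dots,M_L$ be $n\times n$ zero-one matrices with at most $m$ ones in total. The diagonal of $M_L\cdots M_1$ can be computed exactly with
\[T=\Big(1+\frac n{r+1}\Big)\poly(k,\log m)\]
calls to an $f$-oracle of accuracy $(\eps/Nm)^{O(1)},$ all on graphs with $O(m)$ edges, and $O(mT)$ other operations. The implied constants depend only on $L.$
\end{theorem}

\noindent
By color-coding \cite{AYZ}, such diagonals detect directed cycles of length $L.$ The \emph{cycle hypothesis} \cite{AHRVW} asserts that for every $c>0$ there is an $L$ for which this cannot be done in time $O(m^{2-c}).$ Suppose that $N/\eps\le\poly(m)$ and $r\ge m^\gamma$ with $0<\gamma\le1.$ The hypothesis then rules out applying $f(A)$ to accuracy $\eta$ in time $m^{1+\gamma-c}\,\poly(\log(1/\eta)),$ for any $c>0,$ even on graphs.

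Together, the three theorems give a classification. Let $\mathcal F$ be a family of functions as above, each with its own $N.$ Call $\mathcal F$ \emph{fast} if $f(A)$ can be applied to accuracy $\eta$ in time $m(mN/\eta)^{o(1)}$ for $f\in\mathcal F.$ Say that \emph{inversion is fast} if $\kappa$-systems can be solved in time $m(m\kappa/\delta)^{o(1)}.$ One of the three degrees is \emph{small} on $\mathcal F$ if it is $(N/\eps)^{o(1)}$ throughout the family. It is \emph{large} if there is a $c>0$ such that, for every sufficiently large $T,$ it is at least $T^c$ for some $f\in\mathcal F$ and $\eps$ with $N/\eps\le T.$

\begin{corollary}\label{cor:tri}
For sparse symmetric matrices:
\begin{enumerate}
\item If $d$ is small, then $\mathcal F$ is fast.
\item If $d$ is large and $r$ is small, then $\mathcal F$ is fast if and only if inversion is fast.
\item If $r$ is large, then $\mathcal F$ is not fast, unless directed $L$-cycles can be detected in time $m^{1+o(1)}$ for every fixed $L.$
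\end{enumerate}
For graphs, the same three statements hold with $g$ in place of $d.$
\end{corollary}

\noindent
Here are some examples. The degrees follow from standard estimates (see \cite{SV14,BE}) and are given up to $\poly(\log t)$ factors, for $t^{-O(1)}\le\eps\le1/10.$

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc|ll}
$f(x)$ & $d$ & $g$ & $r$ & symmetric matrices & graphs\\ \hline
$e^{-t(1-x)},\ x^t$ & $\sqrt t$ & $1$ & $1$ & equivalent to inversion & fast\\
$\tanh(tx)$ & $t$ & $t$ & $1$ & equivalent to inversion & equivalent to inversion\\
$\cos(tx)$ & $t$ & $t$ & $t$ & cycle-hard & cycle-hard
\end{tabular}
\end{center}

\noindent
Note that the hardness results measure degree at error $\eps$ but need an oracle of accuracy $\poly(\eps/N),$ or $\poly(\eps/Nm)$ in Theorem~\ref{thm:cycle}. They say nothing about constant accuracy. A family whose degree oscillates between the two regimes is covered by the theorems, one function at a time, but not by the corollary.

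Theorem~\ref{thm:main} follows from two lemmas about scalar functions. Call a function $F$ \emph{rough} on an interval if no polynomial of degree less than $k$ is within $\eps/4$ of $F$ there. The first lemma says that high degree always has a local cause.

\begin{lemma}\label{lem:rough}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] If $d\ge Ck^2,$ one of the two functions $F(y)=f(\pm(1-2y^2))$ is rough on a subinterval of $[-\frac45,\frac45]$ of length $Ck^2/d.$
\item[(b)] If $g\ge Ck^4,$ one of the functions $F(y)=f(\pm(1-\sigma+\sigma y)),$ $0<\sigma\le1,$ is rough on a subinterval of $[-\frac45,\frac45]$ of length $Ck^4/g.$
\item[(c)] If $r\ge Ck^5,$ then for some $\ell\ge2^{-k}$ the function $f$ is rough on at least $r/(Ck^5)$ intervals of length $\ell,$ which are at distance at least $100k\ell$ from each other and from $\pm1.$
\end{enumerate}
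\end{lemma}

\noindent
The second says that one rough interval is enough to build a preconditioner.

\begin{lemma}\label{lem:scalar}
Let $F:[-1,1]\to[-1,1]$ be $4N$-Lipschitz and rough on a subinterval of $[-\frac45,\frac45]$ of length $\ell.$ Let $1\le\kappa\le1/(420k\ell).$ Then there is a function $P$ such that
\[\tfrac1{32}\le y^2P(y)\le2\qquad\text{whenever }1/\kappa\le|y|\le1.\]
For every symmetric $H$ with $\|H\|\le1,$ the matrix $P(H)$ can be applied to accuracy $1/64$ with $O(k^{10})$ vector operations and $O(k^{10})$ applications, to accuracy $2^{-O(k)},$ of matrices $F(\alpha I+\beta H)$ with $|\alpha|+|\beta|\le1.$
\end{lemma}

\noindent
To pass to graphs, we use a version of Gremban's double cover \cite{Gremban}.

\begin{fact}\label{fact:cover}
If $A$ is symmetric and its rows have $\ell_1$ norm at most $1,$ then one call to an $f$-oracle on a graph with $O(m)$ edges applies $f(A)$ to the same accuracy.
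\end{fact}
\begin{proof}
Split $A=A_+-A_-$ into its positive and negative entries, and let $\Gamma$ be diagonal with $2\Gamma_{ii}=1-\sum_j|A_{ij}|.$ The matrix
\[\hat A=\begin{pmatrix}A_++\Gamma&A_-+\Gamma\\A_-+\Gamma&A_++\Gamma\end{pmatrix}\]
is symmetric and stochastic, and hence a graph. It maps $(v,-v)$ to $(Av,-Av),$ so $f(\hat A)$ maps $(v,-v)$ to $(f(A)v,-f(A)v).$ Return half the difference of the two blocks.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
Let $H=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right).$ Its rows have $\ell_1$ norm at most $1,$ and its eigenvalues have modulus in $[1/\kappa,1].$ It suffices to solve $Hz=\hat b,$ where $\hat b=(b,0).$ Take $F$ from part (a) or (b) of Lemma~\ref{lem:rough}. It is $4N$-Lipschitz, and for large $C$ the bound on $\kappa$ lets us take $P$ from Lemma~\ref{lem:scalar}. The matrix $G=HP(H)/2$ satisfies $\|I-HG\|\le1-1/64,$ and we can apply it to accuracy $1/128.$ Starting from $z=0,$ each step $z\leftarrow z+G(\hat b-Hz)$ therefore shrinks the residual by a factor $1-1/128,$ and $O(\log(2/\delta))$ steps suffice.

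In case (a), the oracle is called on the matrices $\pm(I-2(\alpha I+\beta H)^2),$ which have norm at most $1$ and $O(s^2)$ nonzeros per row. In case (b), it is needed on $\pm((1-\sigma)I+\sigma(\alpha I+\beta H)),$ whose rows have $\ell_1$ norm at most $1,$ so Fact~\ref{fact:cover} applies. \qed

\subsection{Jumps, Filters and Level Crossings}
The approximation of $x^{-1}$ in \cite{SV13} is a sum over geometrically spaced scales, in which each exponential acts as a low-pass filter. An arbitrary $f$ need not resemble such a filter. It may oscillate forever, and the feature responsible for its degree may be a tiny ripple on top of a polynomial. We remove the polynomial with a $k$-th finite difference, which costs $k+1$ calls. After rescaling, we are left with a bounded function $\psi$ that vanishes at $0$ and jumps by a constant nearby. We know nothing else about $\psi,$ apart from a very large Lipschitz bound.

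The key step is to consider
\[Q(y)=\int_{-1}^1\psi(sy)^2\,\frac{ds}{|s|}.\]
However wildly $\psi$ behaves, $Q$ is \emph{monotone} in $|y|.$ It is also bounded by $O(k),$ and a few sampled dilations of $\psi$ approximate it uniformly. Thresholding $Q$ gives a low-pass filter, and a sum of its dilations gives $P$ (see Section~\ref{sec:filter}). Unlike the reduction in \cite{SV13}, ours feeds the output of one call into the next.

If $r$ is large, one finite difference of $f$ crosses a common level at about $r$ separate places. Thresholding now gives a filter that switches from $0$ to $1$ at all of these places at once. We put one input coordinate just above each crossing and the matching output coordinate just below it. Each output then responds far more strongly to its own input than to the others, so a single product reveals about $r$ diagonal entries (see Section~\ref{sec:cycle}).

We will use two simple facts. Let $\Delta_h^kF(x)\defeq\sum_{i=0}^k(-1)^{k-i}\binom ki F(x+ih).$ The first fact says that a high-order difference of a bounded function cannot stay large for long.

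\begin{fact}\label{fact:dip}
Let $F$ be continuous with $|F|\le1$ on $[x,x+8kh].$ Then $|\Delta^k_hF(y)|\le4^{-k}$ for some $y\in[x,x+7kh].$
\end{fact}
\begin{proof}
Otherwise $\Delta_h^kF$ has constant sign on $[x,x+7kh],$ and
\[2^k\ge|\Delta^k_{8h}F(x)|=\Big|\sum_{i_1,\dots,i_k=0}^{7}\Delta_h^kF\big(x+(i_1+\dots+i_k)h\big)\Big|>8^k4^{-k},\]
a contradiction.
\end{proof}

\begin{fact}\label{fact:stable}
Let $G$ be symmetric with $\|G\|\le1,$ and let $S$ be a polynomial of degree $\nu\ge1$ with $|S|\le1$ on $[-1,1].$ Then $\nu$ applications of $G$ to accuracy $\eta\le1/(4\nu^2)$ apply $S(G)$ to accuracy $O(\nu^3\eta).$
\end{fact}
\begin{proof}
Compute the vectors $T_j(G)v$ by the Chebyshev recurrence. An error made at one step is later multiplied by a second-kind polynomial $U_i(G),$ of norm at most $\nu.$ By induction, all computed vectors have norm at most $2\|v\|$ and error at most $4\nu^2\eta\|v\|.$ The Chebyshev coefficients of $S$ are at most $2$ in modulus.
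\end{proof}

We close this section with a comparison to earlier work. Approximate degree is known to give lower bounds for general $f$ in query models. Montanaro and Shao \cite{MS} prove this for entry queries, and also show BQP-completeness. Derezi\'nski, Epperly and Meyer \cite{DEM} prove it for matrix-vector queries. Query bounds do not apply to algorithms that inspect the matrix, as Laplacian solvers do. For such algorithms, we know of earlier reductions from inversion only for particular functions. For the exponential itself, the result of \cite{SV13} remains sharper than ours, since it is linear and applies to every positive-definite matrix.

Theorem~\ref{thm:main}(b) is in the spirit of Kyng and Zhang \cite{KZ}, who showed that slight generalizations of Laplacian systems are as hard as general ones. Theorem~\ref{thm:upper} is the rational approximation method of \cite{OSV}, also used for spectral projection in \cite{FMMS}. What we add there is a stable way to evaluate an arbitrary approximant. Musco et al.\ \cite{MNSUW} reduced triangle detection to accurate estimation of $\operatorname{tr}f(A)$ for several functions $f,$ and Alman et al.\ \cite{ACSS} related hardness to approximability for functions applied entrywise. The tools of Section~\ref{sec:rough} are classical (see \cite{DL}), and the form of $P$ is that of a multilevel preconditioner \cite{BPX}.

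\section{Proof of Lemma~\ref{lem:rough}}\label{sec:rough}
We prove the contrapositive of each part, by gluing local polynomial approximations into a global one. The three degrees correspond to three kinds of step function used as glue.

\subsection{Step Functions and Whitney's Theorem}
We quote two results. The first is a standard approximation of the sign function; see \cite[Lemma 25 of the full version]{GSLW}. The second is Whitney's theorem, with the constant obtained by Sendov \cite{Sendov}.

\begin{lemma}\label{lem:step}
For $w,\eta\in(0,1/2),$ there is a polynomial $S$ of degree $O(w^{-1}\log(1/\eta))$ that maps $[-2,2]$ into $[0,1],$ is at most $\eta$ on $[-2,-w],$ and is at least $1-\eta$ on $[w,2].$
\end{lemma}

\begin{lemma}\label{lem:whitney}
Let $F$ be continuous on an interval $J.$ If $|\Delta_h^kF(x)|\le\theta$ whenever $[x,x+kh]\subseteq J,$ then some polynomial of degree less than $k$ is within $6\theta$ of $F$ on $J.$
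\end{lemma}

\noindent
Since $\eps\ge2^{20-k},$ it follows that if $F$ is rough on $J,$ then
\begin{equation}\label{eq:whitney}
|\Delta_h^kF(x)|\ge2^{15-k}\quad\text{for some $h>0$ and $x$ with }[x,x+kh]\subseteq J.
\end{equation}

\subsection{Gluing}
Let $J\subseteq[-1,1]$ be an interval, and let $Z_1,\dots,Z_R$ be disjoint closed subintervals, ordered from left to right. We call them \emph{zones}. For $0\le j\le R,$ let $J_j$ run from the left end of $Z_j$ to the right end of $Z_{j+1},$ with the ends of $J$ standing in for $Z_0$ and $Z_{R+1}.$

\begin{lemma}\label{lem:glue}
Let $|F|\le1$ on $J$ and $\theta\le1.$ Suppose that each $J_j$ has length at least $\lambda,$ and that $p_j$ is a polynomial of degree at most $\nu$ within $\theta$ of $F$ on $J_j.$ Let $\eta=\theta(\lambda/8)^\nu/(4R).$ Suppose that $S_j:J\to[0,1]$ is at most $\eta$ to the left of $Z_j$ and at least $1-\eta$ to its right. Then
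\[q=p_0+\sum_{j=1}^RS_j\cdot(p_j-p_{j-1})\]
is within $2\theta$ of $F$ on $J.$
\end{lemma}
\begin{proof}
As $|p_j|\le2$ on $J_j,$ the extremal growth of Chebyshev polynomials gives $|p_j|\le2(8/\lambda)^\nu$ on $J.$ Fix $x\in J.$ For every $j$ with $x\notin Z_j,$ replace $S_j(x)$ by its ideal value, $0$ or $1.$ This changes $q(x)$ by at most $\theta.$ What remains is either $p_j(x)$ with $x\in J_j,$ or a convex combination of $p_{j-1}(x)$ and $p_j(x)$ with $x\in Z_j\subseteq J_{j-1}\cap J_j.$
\end{proof}

Here is a first application. Let $2^{-k}\le\ell\le1,$ and suppose that $F$ is not rough on any subinterval of $[-\frac45,\frac45]$ of length $\ell.$ Cut $[-\frac45,\frac45]$ into an odd number of equal pieces of length between $\ell/5$ and $\ell/3,$ and take the even-numbered pieces as zones. Lemma~\ref{lem:glue} applies with $\theta=\eps/4,$ $\nu=k$ and $\log(1/\eta)=O(k^2).$ Taking the $S_j$ to be translates of the polynomial in Lemma~\ref{lem:step}, we get:
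\begin{equation}\label{eq:flat}
\text{$F$ is within $\eps/2$ of a polynomial of degree $O(k^2/\ell)$ on $[-\tfrac45,\tfrac45]$.}
\end{equation}

\subsection{The Three Degrees}
\emph{Part (a).} Suppose that neither function is rough on any subinterval of length $\ell=Ck^2/d.$ Both functions are even, so the polynomials in \eqref{eq:flat} may be replaced by their even parts, which are polynomials in $y^2.$ Hence $f$ is within $\eps/2$ of polynomials of degree $\nu=O(k^2/\ell)$ on each of $[-1,\frac7{25}]$ and $[-\frac7{25},1].$ Glue these along the zone $[-\frac14,\frac14].$ Here $\log(1/\eta)=O(\nu+k),$ so Lemma~\ref{lem:step} gives $d=O(k^2/\ell).$ This is a contradiction for large $C.$

\smallskip
\emph{Part (b).} Suppose that none of the functions is rough on any subinterval of length $\ell=Ck^4/g.$ Let $\sigma$ range over $1,\frac12,\dots,2^{-k}.$ By \eqref{eq:flat}, $f$ is within $\eps/2$ of a polynomial of degree $\nu=O(k^2/\ell)$ on each interval $\{x:\sigma/5\le1\mp x\le9\sigma/5\}.$ It is within $\eps/2$ of a constant on $\{x:0\le 1\mp x\le2^{-k}\}.$ Take the $2(k+1)$ zones $\{x:\sigma/3\le1\mp x\le\sigma/2\}.$ Each $J_j$ lies in one of the intervals just listed and has length at least $2^{-k-1},$ so $\log(1/\eta)=O(k\nu).$

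The map $z=\sigma/(\sigma+1\mp x)$ is monotone from $[-1,1]$ into $(0,1],$ and takes the corresponding zone onto $[\frac23,\frac34].$ So we may use the step $S(z-\frac{17}{24}),$ or its complement, with $S$ from Lemma~\ref{lem:step} and $w=\frac1{24}.$ This step has degree $O(k\nu),$ and its only pole is the real number $\pm(1+\sigma).$ Summing over the zones gives $g=O(k^2\nu)=O(k^4/\ell),$ a contradiction for large $C.$

\smallskip
\emph{Part (c).} For an interval $J,$ let $J^+$ be the concentric interval of triple length, intersected with $[-1,1].$ Starting from $[-1,1],$ halve an interval $J$ whenever $f$ is rough on $J^+.$ By the Lipschitz bound, intervals of length $2^{-k}$ are never halved. Let $R\le2^{k+1}$ be the number of halvings, and place a zone of length $2^{-k-1}$ centered at each breakpoint. Lemma~\ref{lem:glue} applies with $\theta=\eps/4,$ $\nu=k$ and $\log(1/\eta)=O(k^2).$ For the steps we use translates of a function in the style of Newman \cite{Newman},
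\[\frac{V(x)}{V(x)+V(-x)},\qquad V(x)=\prod_{i=-1}^{k+2}(2^{-i}+x)^{2K}.\]
It takes values in $[0,1].$ For $2^{-k-2}\le x\le2$ we have $V(-x)/V(x)\le9^{-K},$ because some $2^{-i}$ lies in $[x,2x].$ Thus $K=O(k^2)$ suffices, each step has degree $O(k^3),$ and $r=O(k^3(R+1)).$

Consequently, $\Omega(r/k^4)$ of the halved intervals $J$ have the same length. Let $\ell$ be three times this length. Discard the $O(k)$ intervals $J^+$ that are within $100k\ell$ of $\pm1,$ and choose greedily among the rest. Each choice excludes $O(k)$ others, so we obtain $\Omega(r/k^5)$ intervals as required. \qed

\section{Proof of Lemma~\ref{lem:scalar}}\label{sec:filter}

\subsection{Isolating a Jump}
Take $x$ and $h\le\ell/k$ from \eqref{eq:whitney}, and let $\varphi=\Delta_h^kF.$ Note that $|\varphi|\le2^k$ and $\ell\le1/(420k).$ We first find a point near which $\varphi$ can be normalized. Let $\rho=1/(30k).$ Start at $x,$ and as long as some point within distance $\rho$ has more than twice the current value of $|\varphi|,$ move to it. There are at most $2k$ moves. We end at a point $x_0$ with $|x_0|\le13/15$ such that
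\[\theta\defeq|\varphi(x_0)|\ge2^{15-k},\qquad|\varphi|\le2\theta\ \text{ on }[x_0-\rho,x_0+\rho].\]
By Fact~\ref{fact:dip}, there is an $x_1\in(x_0,x_0+7\ell]$ with $|\varphi(x_1)|\le\theta/2.$ Note that $7\ell\le\rho/2.$

Every value of $\varphi$ differs by at least $\theta/4$ from $\varphi(x_0)$ or from $\varphi(x_1).$ So for one $c\in\{x_0,x_1\},$ we have $|\varphi-\varphi(c)|\ge\theta/4$ on at least half of $[x_0,x_1]$ by measure. Define
\[\psi(y)\defeq\frac{\varphi(c+\rho y/2)-\varphi(c)}{4\theta}\quad(|y|\le1),\qquad t_0\defeq\frac{2(x_1-x_0)}\rho\le420k\ell\le\frac1\kappa.\]
Then $\psi(0)=0,$ $|\psi|\le1,$ and $\psi$ is $8^k$-Lipschitz. Moreover, $|\psi|\ge1/16$ on a subset of $[-t_0,t_0]$ of measure at least $t_0/2.$

\subsection{A Monotone Function and a Low-Pass Filter}
For $|y|\le1,$ let
\[Q(y)\defeq\int_{-1}^1\psi(sy)^2\frac{ds}{|s|}=\int_{-|y|}^{|y|}\psi(u)^2\frac{du}{|u|}.\]
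The second expression shows that $Q$ is nondecreasing in $|y|,$ that $Q(t_0)\ge2^{-9},$ and that $Q(y)\le2^{6k}y^2.$ In particular, $Q(y)\le2^{-2k}$ for $|y|\le2^{-4k}.$ Hence $t_0>2^{-4k},$ and so $\kappa\le2^{4k}.$ Halving $t_0$ at most $4k$ times brings it below $2^{-4k}.$ Therefore some $t\le t_0$ satisfies
\[Q(t)-Q(t/2)\ge\gamma\defeq2^{-12}/k.\]

Next we discretize the first expression for $Q.$ Dropping the range $|s|<2^{-4k}$ changes it by at most $2^{-2k}.$ On the remaining range, the measure $ds/|s|$ has mass $Z=8k\ln2.$ Draw $s_1,\dots,s_K$ independently from this measure, normalized, and let
\[\tilde Q(y)\defeq\frac ZK\sum_{i=1}^K\psi(s_iy)^2\in[0,Z].\]
Take $K=O(kZ^2/\gamma^2)=O(k^5).$ By Hoeffding's inequality and a union bound, with positive probability $\tilde Q$ is within $\gamma/8$ of its mean at all points of a grid of spacing $2^{-5k}.$ Both $\tilde Q$ and its mean are $2Z8^k$-Lipschitz. So we can fix the $s_i$ such that, on all of $[-1,1],$
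\[|\tilde Q-Q|\le\gamma/8+(4Z+1)2^{-2k}\le\gamma/4.\]

Let $q_0=(Q(t)+Q(t/2))/2.$ By monotonicity, $\tilde Q(y)\le q_0-\gamma/4$ for $|y|\le t/2,$ and $\tilde Q(y)\ge q_0+\gamma/4$ for $t\le|y|\le1.$ In particular, $q_0\in[0,Z].$ Take $S$ from Lemma~\ref{lem:step} with $w=\gamma/(4Z)$ and $\eta=1/(4\kappa^2);$ its degree is $O(k^3).$ The function $\chi\defeq S\big((q_0-\tilde Q)/Z\big)$ maps $[-1,1]$ into $[0,1],$ and
\begin{equation}\label{eq:filter}
\chi(y)\ge\tfrac12\ \text{ for }|y|\le t/2,\qquad\chi(y)\le\kappa^{-2}\ \text{ for }t\le|y|\le1.
\end{equation}

\subsection{Summing Over Scales}
Let $\sigma$ range over the powers of two in $[2/\kappa,2],$ and define
\[P(y)\defeq\sum_\sigma\sigma^{-2}\chi(ty/\sigma).\]
Since $t\le1/\kappa,$ all arguments of $\chi$ lie in $[-1,1].$ Fix $y$ with $1/\kappa\le|y|\le1.$ One of the scales satisfies $2|y|\le\sigma<4|y|,$ and by \eqref{eq:filter} it contributes at least $1/32$ to $y^2P(y).$ The scales $\sigma>|y|$ contribute at most $y^2\sum_{\sigma>|y|}\sigma^{-2}\le4/3.$ By \eqref{eq:filter}, the scales $\sigma\le|y|$ contribute at most $\kappa^{-2}\sum_\sigma\sigma^{-2}\le1/3.$ This proves the bounds on $P.$

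It remains to apply $P(H).$ For $|s|\le1,$ the matrix $\psi(sH)$ is a linear combination of $I$ and the $k+1$ matrices $F((c+ih)I+(\rho s/2)H),$ $0\le i\le k,$ and we have $|c+ih|+\rho/2\le1.$ The coefficients of these $k+1$ matrices have total modulus at most $4^k.$ Each application of $\tilde Q(tH/\sigma)$ takes $2K$ applications of such a $\psi(sH).$ By Fact~\ref{fact:stable}, $O(k^3)$ of these apply $\chi(tH/\sigma),$ and there are $O(k)$ scales. The total number of calls is $O(k\cdot k^5\cdot k^3\cdot k)=O(k^{10}).$ Errors in the calls grow by a factor of at most $4^k\kappa^2\,\poly(k)=2^{O(k)}.$ \qed

\section{Proof of Theorem~\ref{thm:upper}}
A partial fraction expansion of the best rational approximant may have exponentially large coefficients, and poles very close to $[-1,1].$ We avoid both problems by damping the approximant and expanding it in an orthonormal basis.

\subsection{Damping and Expansion}
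Let $q$ have degree at most $r$ and be within $\eps$ of $f.$ Writing each pole as $(a+1/a)/2$ with $|a|<1,$ and padding with $a=0,$ we have
\[q(x)=\frac{p(x)}{\prod_{j=1}^r(1+a_j^2-2a_jx)},\qquad\deg p\le r,\quad|a_j|<1.\]
If the poles are real, so are the $a_j.$ Let $q=\sum_{j\ge0}c_jT_j$ be the Chebyshev expansion, and put $\Phi(w)=\sum_{j\ge0}c_jw^j$ and $V(w)=\prod_j(1-a_jw).$ For $|w|=1$ and $x=(w+1/w)/2,$ we have $2q(x)=\Phi(w)+\Phi(1/w),$ and the denominator of $q$ is $V(w)V(1/w).$ Hence
\[V(w)\Phi(w)=\frac{2p(x)}{V(1/w)}-V(w)\Phi(1/w).\]
The left side has no negative powers of $w,$ and the right side has no powers above $w^r.$ So $V\Phi$ is a polynomial of degree at most $r.$

Let $\rho=1-4^{-k}$ and $q_\rho=\sum_j\rho^jc_jT_j.$ Then $q_\rho(\cos\vartheta)$ is the average of $q(\cos(\vartheta+\omega)),$ with $\omega\in[-\pi,\pi]$ drawn from the Poisson kernel. Since $\mathbb E\,\omega^2\le\frac{\pi^2}2\mathbb E(1-\cos\omega)=\frac{\pi^2}{2}(1-\rho),$ we get
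\[|q_\rho-f|\le\eps+\pi N2^{-k}\le2\eps.\]
Put $b_0=0$ and $b_j=\rho a_j.$ Then $\Phi(\rho w)$ is a polynomial of degree at most $r$ divided by $\prod_j(1-b_jw).$ The space of such functions has the Takenaka--Malmquist basis, which is orthonormal on the unit circle (see \cite{Walsh}):
\[e_j(w)=\frac{\sqrt{1-|b_j|^2}}{1-b_jw}\prod_{i<j}\frac{w-\bar b_i}{1-b_iw},\qquad0\le j\le r.\]
Thus $\Phi(\rho w)=\sum_j\gamma_je_j(w),$ where $\sum_j|\gamma_j|^2\le\sum_jc_j^2\le8.$

\subsection{Evaluation}
Let $Y=\left(\begin{smallmatrix}2A&-I\\I&0\end{smallmatrix}\right)$ and $u_0=(v,Av).$ By the Chebyshev recurrence, $\|Y^j\|=O(j+1),$ and the first block of $Y^ju_0$ is $T_j(A)v.$ So $q_\rho(A)v$ is the first block of $\Phi(\rho Y)u_0.$ For $j=0,\dots,r,$ compute
\[z_j=(I-b_jY)^{-1}u_j,\qquad u_{j+1}=(Y-\bar b_jI)z_j.\]
Then $\Phi(\rho Y)u_0=\sum_j\gamma_j\sqrt{1-|b_j|^2}\,z_j.$ By block elimination, each $z_j$ with $j\ge1$ requires one solve with
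\begin{equation}\label{eq:shift}
(1+b_j^2)I-2b_jA.
\end{equation}
This matrix is normal, with eigenvalues of the form $(1-b_je^{i\vartheta})(1-b_je^{-i\vartheta}).$ Its singular values therefore lie in $[16^{-k},4].$ A complex system can be written as a real one of twice the size, with the same singular values.

To bound the errors, consider the circle $|w|=1+2^{-5k}.$ There $|1-b_iw|\ge4^{-k}/2,$ and
\[\Big|\frac{w-\bar b_i}{1-b_iw}\Big|^2=1+\frac{(|w|^2-1)(1-|b_i|^2)}{|1-b_iw|^2}\le1+12\cdot2^{-k}.\]
As $r\le2^k,$ any product of these factors is $O(1)$ on the circle. Each $z_j$ depends on $u_0,$ and on each earlier error, through such a product times at most one factor $w-\bar b_i$ and one factor $(1-b_iw)^{-1},$ evaluated at $Y.$ By Cauchy's estimate and $\|Y^j\|=O(j+1),$ these matrices have norm $2^{O(k)}.$ By induction on $j,$ solves of accuracy $2^{-O(k)}$ keep all vectors of norm $2^{O(k)}\|v\|$ and the total error below $\eps\|v\|.$

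If $A$ is a graph, we start instead from an approximant of degree $g$ with real poles. Then $b_j$ is real, and \eqref{eq:shift} equals $D^{-1/2}\big((1+b_j^2)D-2b_jW\big)D^{-1/2}.$ The middle factor is symmetric and diagonally dominant. The solver of \cite{ST} solves such systems to relative error $\delta$ in the energy norm in time $m\,\poly(\log n)\log(1/\delta).$ This error measure is unchanged by the diagonal scaling, and for \eqref{eq:shift} it is within a factor $2^{O(k)}$ of the relative residual. \qed

\section{Proofs of Theorem~\ref{thm:cycle} and Corollary~\ref{cor:tri}}\label{sec:cycle}
Let $M=M_L\cdots M_1.$ If $r=O(k^7),$ we compute the diagonal directly in $O(mn)$ operations, which is within the claimed bound. So assume that $r/k^7$ exceeds a large constant, and let $J_1,J_2,\dots$ be the intervals of length $\ell$ given by Lemma~\ref{lem:rough}(c).

\subsection{Many Crossings of One Level}
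By \eqref{eq:whitney}, each $J_a$ has a large difference $\Delta^k_hf(x),$ with $h\le\ell/k.$ We first make the step size independent of $a.$ Summing $(-1)^{k-i+j}\binom ki\binom kjf(x+ih+ijs)$ over $0\le i,j\le k$ in both orders gives the classical identity
\[\Delta_h^kf(x)=\sum_{j=1}^k(-1)^j\binom kj\Big(\Delta^k_{js}f(x+jh)-\Delta^k_{h+js}f(x)\Big).\]
Call $t\in(0,2\ell]$ \emph{good for $a$} if $|\Delta_t^kf|\ge2\cdot4^{-k}$ somewhere on $J_a.$ By the identity, for every $s\in(0,\ell/k]$ one of the $2k$ steps $js$ and $h+js$ is good for $a.$ Hence the good steps have measure at least $\ell/(2k^2).$ By averaging, a single $t$ is good for at least a $1/(4k^2)$ fraction of the intervals.

Let $\varphi=\pm\Delta_t^kf,$ with the sign that suits at least half of these intervals. We obtain points $x_0,\dots,x_R$ in distinct intervals, with $R=\Omega(r/k^7)$ and $\varphi(x_a)\ge2\cdot4^{-k}.$ By Fact~\ref{fact:dip}, each window $[x_a,x_a+14k\ell]$ contains a point $y_a$ with $\varphi(y_a)\le4^{-k}.$ The windows are at distance at least $80k\ell$ from each other and from $\pm1.$

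Let $K=2^{k+4}m^L,$ and consider the levels $c_j=4^{-k}(1+j/K)$ for $0\le j\le K.$ Let $z_a(j)$ be the first point at which $\varphi=c_j,$ moving from $y_a$ towards $x_a.$ These points are monotone in $j,$ and the windows are disjoint, so
\[\sum_{j<K}\sum_a|z_a(j+1)-z_a(j)|\le2.\]
Fix a $j$ whose inner sum is at most $2/K.$ Put $\lambda_a=z_a(j+1),$ $\mu_a=z_a(j),$ and $\psi=4^kK\big(\varphi-\frac{c_j+c_{j+1}}2\big).$ Then $\psi$ is $\Lambda$-Lipschitz for $\Lambda=16^kK,$ and
\begin{equation}\label{eq:pairs}
\psi(\lambda_a)=\tfrac12,\qquad\psi(\mu_a)=-\tfrac12,\qquad1/\Lambda\le|\lambda_a-\mu_a|\le2/K.
\end{equation}
Points with different indices are at distance at least $\ell\ge2^{-k}.$

\subsection{Reading Off the Diagonal}
Let $X$ be a set of at most $R$ indices whose diagonal entries we want, labeled $1,\dots,|X|.$ We build a matrix whose coordinates form layers $V_0,\dots,V_L.$ The layers $V_0$ and $V_L$ are copies of $X,$ and the others are copies of $\{1,\dots,n\}.$ Let $A_0$ be diagonal, with entry $\lambda_a$ at $a\in V_0,$ entry $\mu_a$ at $a\in V_L,$ and entry $\mu_0$ on all other layers. Let $E$ be symmetric, with block $(V_i,V_{i-1})$ equal to the corresponding submatrix of $M_i,$ and with no entries between non-consecutive layers or within a layer. Its rows sum to at most $m.$ Set
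\[A=A_0+\tau E,\qquad\rho=\frac1{2\Lambda},\qquad\tau=2^{-L-4}n^{-3/2}(\rho/m)^{L+1}.\]

Every eigenvalue of $A$ is within $\tau m\le\rho/2$ of some $\lambda_a$ or $\mu_a.$ By \eqref{eq:pairs}, $\psi$ lies in $[\frac14,\frac34]$ on eigenvalues of the first kind, and in $[-\frac34,-\frac14]$ on those of the second kind. Let $\Pi$ be the spectral projector for the first kind. With $S$ from Lemma~\ref{lem:step} and $w=\frac14,$ the matrix $S(\psi(A))$ is within $\eta$ of $\Pi,$ and $S$ has degree $O(\log(1/\eta)).$ Now $\psi(A)$ is a combination of $I$ and the matrices $f(A+itI),$ $0\le i\le k,$ and the rows of $A+itI$ have $\ell_1$ norm at most $1.$ By Facts~\ref{fact:cover} and~\ref{fact:stable}, we can apply $\Pi$ to any accuracy $(2^km)^{-O(1)}$ using $O(k(k+\log m))$ calls of accuracy $(2^km)^{-O(1)},$ on graphs with $O(m)$ edges.

The projector is given by $\Pi=\frac1{2\pi i}\oint(zI-A)^{-1}dz,$ taken over the circles of radius $\rho$ around the points $\lambda_a,$ $a\in X.$ On these circles $\|(zI-A_0)^{-1}\|\le1/\rho,$ so we can expand the resolvent in powers of $\tau E.$ In block $(V_L,V_0),$ the terms of order less than $L$ vanish. The term of order $L$ has $(b,a)$ entry
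\[\frac1{2\pi i}\oint\frac{\tau^LM_{ba}\,dz}{(z-\mu_b)(z-\mu_0)^{L-1}(z-\lambda_a)}=\frac{\tau^LM_{ba}}{(\lambda_a-\mu_b)(\lambda_a-\mu_0)^{L-1}}.\]
The later terms have total norm at most $2n(\tau m/\rho)^{L+1}.$

Let $v$ be supported on $V_0,$ with $v_a=(\lambda_a-\mu_0)^{L-1},$ so that $\|v\|\le2^{L-1}\sqrt n.$ By the choice of $\tau,$ for every $b\in V_L,$
\[\tau^{-L}(\lambda_b-\mu_b)(\Pi v)_b=M_{bb}+\sum_{a\in X,\,a\ne b}M_{ba}\frac{\lambda_b-\mu_b}{\lambda_a-\mu_b}+\xi_b,\qquad|\xi_b|\le\tfrac18.\]
The entries of $M$ are nonnegative and sum to at most $m^L.$ So by \eqref{eq:pairs}, the middle sum has modulus at most $m^L2^{k+1}/K=1/8.$ Applying $\Pi$ to accuracy $\tau^L/(2^{L+3}\sqrt n)=(2^km)^{-O(1)}$ adds an error of at most $1/8.$ Rounding to the nearest integer now gives $M_{bb}$ for all $b\in X$ at once. Repeating this for $\lceil n/R\rceil$ sets $X$ proves Theorem~\ref{thm:cycle}. \qed

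\subsection{The Classification}
We finish with the proof of Corollary~\ref{cor:tri}. Part (1) follows from the Chebyshev recurrence for symmetric matrices, and from Theorem~\ref{thm:upper} for graphs.

For part (2), suppose first that inversion is fast. After division by $O(\sqrt n),$ the systems in Theorem~\ref{thm:upper} are $\kappa$-systems with $\kappa=\poly(nN/\eps).$ Since $r$ is small, $\mathcal F$ is fast.

Conversely, suppose that $\mathcal F$ is fast, and consider a $\kappa$-system. Give each nonzero entry its own copy of the variable it multiplies and its own partial sum, linking consecutive copies and consecutive sums by equations. After scaling, this yields a system with $O(m)$ unknowns and $s=O(1),$ at the cost of a factor $\poly(m)$ in $\kappa$ and $1/\delta.$ Since $d$ is large, there are $f\in\mathcal F$ and $\eps$ with $N/\eps\le\poly(\kappa)$ and $d\ge Ck^3\kappa.$ Theorem~\ref{thm:main}(a) then shows that inversion is fast. For graphs, use $g$ and Theorem~\ref{thm:main}(b).

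For part (3), choose $f\in\mathcal F$ and $\eps$ with $N/\eps\le\poly(m)$ and $r\ge m.$ Theorem~\ref{thm:cycle} makes $\poly(\log m)$ calls of accuracy $m^{-O(1)},$ all on graphs. If $\mathcal F$ is fast, each call takes time $m^{1+o(1)},$ and color-coding detects $L$-cycles within the same bound. \qed

\begin{thebibliography}{99}
\bibitem{ACSS} J.~Alman, T.~Chu, A.~Schild and Z.~Song. Algorithms and hardness for linear algebra on geometric graphs. In \emph{FOCS}, 2020.
\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.
\bibitem{AHRVW} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams and N.~Wein. Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{BPX} J.~H. Bramble, J.~E. Pasciak and J.~Xu. Parallel multilevel preconditioners. \emph{Math. Comp.}, 55, 1990.
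\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{FMMS} R.~Frostig, C.~Musco, C.~Musco and A.~Sidford. Principal component projection without principal component analysis. In \emph{ICML}, 2016.
\bibitem{GSLW} A.~Gily\'en, Y.~Su, G.~H. Low and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{STOC}, 2019. Full version arXiv:1806.01838.
\bibitem{Gremban} K.~D. Gremban. \emph{Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems}. PhD thesis, Carnegie Mellon University, 1996.
\bibitem{KZ} R.~Kyng and P.~Zhang. Hardness results for structured linear systems. In \emph{FOCS}, 2017.
\bibitem{MS} A.~Montanaro and C.~Shao. Quantum and classical query complexities of functions of matrices. In \emph{STOC}, 2024. arXiv:2311.06999.
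\bibitem{MNSUW} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru and D.~P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In \emph{ITCS}, 2018.
\bibitem{Newman} D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11, 1964.
\bibitem{OSV} L.~Orecchia, S.~Sachdeva and N.~K. Vishnoi. Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator. In \emph{STOC}, 2012.
\bibitem{SV13} S.~Sachdeva and N.~K. Vishnoi. Matrix inversion is as easy as exponentiation. arXiv preprint, 2013.
\bibitem{SV14} S.~Sachdeva and N.~K. Vishnoi. Faster algorithms via approximation theory. \emph{Found. Trends Theor. Comput. Sci.}, 9(2), 2014.
\bibitem{Sendov} Bl.~Sendov. On the theorem and constants of H.~Whitney. \emph{Constr. Approx.}, 3, 1987.
\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 35(3), 2014.
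\bibitem{Walsh} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society, 1935.
\end{thebibliography}
\end{document}
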